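# Diagonal gradient descent methods with the Armijo condition: polynomial and exponential complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study monotone methods in which the Hessian of the Newton method is replaced by a positive diagonal matrix. The objective is $\mu$-strongly convex on $\mathbb R^n$ with an $L$-Lipschitz gradient, and $\kappa=L/\mu$. Given $\mu$ and $L$, we construct a randomized method whose trial points all have the form $x-D\nabla f(x)$, and which moves to every trial point that passes the Armijo test. For a fixed Armijo constant $\sigma\le1/2$, with probability one it reduces the gradient norm by a factor $\varepsilon$ in a number of evaluations polynomial in $n$ and $\log\kappa$ and linear in $\log(1/\varepsilon)$. The method answers a failed test by changing the matrix $D$. We prove that merely shortening the step cannot achieve this. Under the usual backtracking, with $\sigma\le1/4$ and contraction factor at least $1/2$, every deterministic or randomized choice of diagonal matrices is exponentially slow on some function with $\log\kappa=O(n^3\log n)$: with probability at least $1/2$, it does not halve the objective gap within $2^{n-1}$ evaluations.

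**Keywords** Line search · Gradient descent methods · Diagonal scaling · Oracle complexity

**Mathematics Subject Classifications** 90C25 · 90C30 · 90C60

## 1 Introduction

Our subject is the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
for a differentiable function whose gradient $g=\nabla f$ satisfies
$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-g(x)^T(y-x)\le\frac L2\|y-x\|^2,\qquad x,y\in\mathbb R^n, \tag{1.2}$$
with $0<\mu\le L$. We put $\kappa=L/\mu$ and denote the minimizer and the minimum by $x^*$ and $f^*$. Superscripts number iterates, subscripts select components, and $e_i$ is the $i$th unit vector. An *evaluation* returns $f$ and $g$ at one point. Arithmetic is exact.

A cheap substitute for the Newton method with line search is
$$x^{k+1}=x^k-t_kD_kg(x^k), \tag{1.3}$$
where $D_k$ is a positive definite diagonal matrix. A trial point $w$ generated from $x$ passes the Armijo test [5] if
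$$A(x,w):=f(w)-f(x)-\sigma g(x)^T(w-x)\le0. \tag{1.4}$$
The customary use of this test is as follows.

**Algorithm 1.1** Diagonal gradient descent with backtracking.

**Require:** Initial point $x$ and numbers $0<\sigma\le1/2$, $0<\beta<1$.

1. Choose a positive diagonal matrix $D$ from the information collected so far. Put $t=1$.
2. While $A(x,x-tDg(x))>0$, replace $t$ by $\beta t$.
3. Replace $x$ by $x-tDg(x)$ and go to Step 1.

Stanimirović and Miladinović [19], following Barzilai and Borwein [6] and Andrei [2], take $D$ to be a multiple of the identity determined by a Taylor expansion. They prove linear convergence for uniformly convex functions, and leave the search for other acceleration parameters open. Matrices with unequal diagonal entries are used, for example, in [3, 20]. The question behind this work is how much of the Newton method's indifference to ill-conditioning survives when only a diagonal matrix is kept.

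For scalar stepsizes without a descent requirement, the silver schedule needs $O(\kappa^{0.787}\log(1/\varepsilon))$ steps [1]. Its rate is optimal among deterministic predetermined schedules [11], and adaptivity lowers the exponent to $40/51$ [7]. These bounds do not depend on $n$, but they are polynomial in $\kappa$. Polylogarithmic dependence on $\kappa$ is obtained in [12] for sums of a fixed number of well-conditioned functions on orthogonal subspaces.

For diagonal matrices the usual benchmark is $\kappa_*$, the smallest condition number attainable by a fixed diagonal scaling. The closest work to ours is the multidimensional backtracking of Kunstner, Portella, Schmidt and Harvey [14]. It responds to a failed Armijo test by choosing a new diagonal matrix with a cutting-plane method, and it needs $O(\sqrt n\,\kappa_*\log(1/\varepsilon))$ accepted steps. Online scaling attains $O(\kappa_*\log(1/\varepsilon))$ asymptotically [9]. However, $\kappa_*=\kappa$ already for a quadratic in two variables whose Hessian has equal diagonal entries [8].

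We show that $\kappa_*$ is not a barrier for monotone diagonal methods, and that the response to a failed test is decisive.

- If a failed test may be followed by a new diagonal matrix, then a randomized rule which knows $\mu$ and $L$ reaches $\|g\|\le\varepsilon\|g(x^0)\|$, with probability one, within
$$O\big(\sigma^{-1}n^4\Lambda^4(\Lambda+\ln(1/\varepsilon))\big),\qquad \Lambda=\ln(2n\kappa/\sigma), \tag{1.5}$$
evaluations (Theorem 4.1).
- In Algorithm 1.1 with $\sigma\le1/4$ and $\beta\ge1/2$, no deterministic or randomized rule has a bound polynomial in $n$ and $\log\kappa$, even for halving the objective gap (Theorem 5.1). This range includes the values $\sigma=10^{-4}$, $\beta=0.8$ used in [19].

The bound (1.5) improves on the earlier ones when $\kappa_*$ is large compared with $n$ and $\log\kappa$. Cutting-plane methods, which may evaluate $f$ anywhere, need fewer evaluations still [16]. Our concern is what can be done by descent steps along diagonally scaled gradients.

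Section 2 defines the class of methods and motivates the construction. The algorithm is given in Section 3 and analyzed in Section 4. Section 5 contains the lower bound.

## 2 Gradient descent algorithms with diagonal search

We use the term **diagonal search** for the following scheme. The method of [14] has this form, with $\sigma=1/2$.

**Algorithm 2.1** Gradient descent with diagonal search.

**Require:** Initial point $x$ and a number $0<\sigma\le1/2$.

1. Choose a positive diagonal matrix $D$ from the information collected so far.
2. Evaluate $f$ and $g$ at $w=x-Dg(x)$.
3. If $A(x,w)\le0$, replace $x$ by $w$. In either case go to Step 1.

Apart from the initial point, only trial points are evaluated. A trial point that passes the test must be accepted.

Call a vector $s$ *admissible* at $x$ if, for every $i$, either $s_i=0$ or $s_ig_i(x)<0$. Admissible vectors are the limits of the steps $-Dg(x)$. If $f$ were allowed to increase, a coordinate with a nonzero derivative could be given any value in two admissible steps: overshoot until the derivative changes sign, and then go back. The Armijo condition prevents this in a narrow valley oblique to the axes. Our construction rests on three observations.

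First, suppose that $x$ nearly minimizes $f$ over a set $S$ of coordinates, so that $g_S(x)$ is very small. A very small displacement can then give $g_S$ any sign pattern, and so make any prescribed direction in these coordinates admissible. We enlarge $S$ by one coordinate at a time, as in fully corrective greedy selection [18].

Second, an admissible step of length $\rho$ can raise $f$ only by $O(\rho^2)$. An additional gradient step of length much smaller than $\rho$ compensates for this. On small scales, therefore, overshooting is possible after all.

Third, a long step must end at a point where $g_S$ is again very small, and this point has to be located using rejected trials only. We aim at the far end of the region where the Armijo condition holds, and approach it from outside.

## 3 Acceleration based on the control of gradient signs

Put
$$H=2n\kappa/\sigma,\qquad \delta=H^{-C},$$
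where $C$ is a sufficiently large absolute constant. The method works in cycles. At the start of a cycle we multiply $f$ and the variables by scalars so that $L=1$, $\mu=1/\kappa$ and $\|g(x)\|=1$. This preserves the form of Algorithm 2.1. **The cycle ends as soon as an iterate satisfies $\|g(x)\|\le1/H$.** The letter $x$ always denotes the current iterate, and $\mathbb R^S$ is the span of the $e_i$ with $i\in S$.

Every evaluation is made by one operation, $\mathrm{Try}(s,\nu)$, where $s$ is admissible and $\nu>0$. It draws independent numbers $\xi_i$, uniform on $[1,2]$, and performs Steps 2 and 3 of Algorithm 2.1 with
$$D_{ii}=|s_i/g_i(x)|+\nu\xi_i. \tag{3.1}$$
The quotient is read as zero when $g_i(x)=0$. The randomness serves only to prevent derivatives from vanishing exactly.

Auxiliary problems are solved by the center of gravity method of Levin [15] and Newman [17].

**Algorithm 3.1** $\mathrm{Cut}(R,\gamma)$.

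**Require:** A procedure that answers a query $z\in\mathbb R^S$ with a vector $q(z)\in\mathbb R^S$.

1. Let $P$ be the ball in $\mathbb R^S$ with center $0$ and radius $2R$.
2. Query the centroid $z$ of $P$. If $\|q(z)\|\le\gamma$, return $z$.
3. Replace $P$ by $\{v\in P:q(z)^T(v-z)\le0\}$ and go to Step 2.

If $S$ is empty, there is just one query, $z=0$. The next procedure gives $g_S$ a prescribed sign pattern.

**Algorithm 3.2** $\mathrm{Signs}(\rho,\pi)$.

**Require:** $\delta^8\le\rho\le2\delta$, $\ \|g_S(x)\|\le\rho$ and $\pi\in\{-1,1\}^S$.

1. Put $y=x$, $\tau=\rho^{3/2}$ and $\nu=\rho^{7/4}$.
2. Run $\mathrm{Cut}(2\kappa\rho,\tau/4)$, answering each query $z$ by Steps 3 and 4.
3. For each $i\in S$ in turn:
   - (a) if $g_i(x)(y_i+z_i-x_i)>0$, call $\mathrm{Try}\big(-2\kappa(g_i(x)+2\kappa\nu\operatorname{sgn}g_i(x))e_i,\ \nu\big)$;
   - (b) call $\mathrm{Try}\big((y_i+z_i-x_i)e_i,\ \nu\big)$.
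4. Answer $q(z)=g_S(x)-\tau\pi$.

We now describe long steps. Fix a base point $y$ and an index $j\notin S$, and let $e=-\operatorname{sgn}(g_j(y))e_j$. A *probe* of the point $p=y+te+z$, where $t\ge0$ and $z\in\mathbb R^S$, consists of two calls:

- $\mathrm{Signs}(\delta^8,\pi)$, where $\pi_i=-1$ if $z_i\ge0$ and $\pi_i=1$ otherwise;
- $\mathrm{Try}(s,\delta^8)$, where $s_i=p_i-x_i$ if $g_i(x)(p_i-x_i)<0$ and $s_i=0$ otherwise.

The trial point of the second call is denoted by $w$. The probe is *accepted* if $w$ is accepted.

**Algorithm 3.3** $\mathrm{Long}(j)$.

**Require:** $j\notin S$, $\ \|g_S(x)\|\le\delta^8$ and $|g_j(x)|>\delta$. The procedure stops at its first accepted probe.

1. Put $y=x$, $a=|g_j(y)|$, $e=-\operatorname{sgn}(g_j(y))e_j$ and $t=3\kappa a$.
2. Run $\mathrm{Cut}(2\kappa t,\delta^7)$. Answer a query $z$ by probing $y+te+z$ and returning $q(z)=g_S(w)$. Keep the last $z$ and $w$.
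3. If $A(x,w)>\delta^5$, replace $t$ by $t-\dfrac{A(x,w)}{2(g(w)^Te+\sigma a)}$ and go to Step 2.
4. Probe $y+(t-\delta^3)e+z$.

Finally, *Reduce* denotes the following loop: while $\|g_S(x)\|>\delta^8$, call $\mathrm{Signs}(\|g_S(x)\|,(1,\dots,1))$.

**Algorithm 3.4** One cycle of the method.

**Require:** The normalization $L=1$, $\|g(x)\|=1$.

1. Put $S=\emptyset$.
2. Choose $j\notin S$ with the largest $|g_j(x)|$.
3. While $|g_j(x)|>\delta$, call $\mathrm{Long}(j)$ and then Reduce.
4. Add $j$ to $S$, call Reduce, and go to Step 2.

## 4 Convergence analysis

We begin with two known facts. The first is Grünbaum's inequality [10], and the second collects standard properties of partial minimization.

**Proposition 4.1**

1. *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)$ of its volume.*
2. *Let $f(u,z)$ satisfy (1.2), and let $z(u)$ minimize $f(u,\cdot)$. Then $z(\cdot)$ is $\kappa$-Lipschitz. The function $u\mapsto f(u,z(u))$ satisfies (1.2) with the same constants, and its gradient is $\nabla_uf(u,z(u))$.*

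At the start of a cycle $f(x)-f^*\le\kappa/2$, and $f(x)$ never increases. Hence, until the cycle ends,
$$\|x-x^*\|\le\kappa,\qquad 1/H<\|g(x)\|\le\kappa. \tag{4.1}$$
The lemmas below describe the procedures for as long as the cycle lasts.

We write $O^*(B)$ for a quantity of norm at most $(CH)^cB$, where $c$ is an absolute constant independent of $C$. In particular, $n$, $\kappa$, $1/\sigma$ and $\ln(1/\delta)$ are $O^*(1)$. Only finitely many such estimates occur. Since $H\ge4$, we can fix $C$ so large that each factor $(CH)^c$ occurring below is at most $\delta^{-1/10}$.

**Lemma 4.1** *Let $h:\mathbb R^S\to\mathbb R$ satisfy (1.2) with $L=1$ and $\mu=1/\kappa$. Suppose that its minimizer $z^*$ has norm at most $R$, that $0<\gamma\le R$, and that all answers satisfy $\|q(z)-\nabla h(z)\|\le\gamma/(8\kappa)$. Then $\mathrm{Cut}(R,\gamma)$ stops after at most $1+3n\ln(4\kappa R/\gamma)$ queries.*

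*Proof* Suppose that $\|q(z)\|>\gamma$ and put $d=\|z-z^*\|$. Then $d\ge7\gamma/8$, so the error of the answer is at most $d/(7\kappa)$. It follows that
$$q(z)^T(z-z^*)\ge\frac{6d^2}{7\kappa},\qquad \|q(z)\|\le\frac{8d}7 .$$
The cut therefore retains the ball with center $z^*$ and radius $\gamma/(2\kappa)$. This ball lies in the initial set $P$. Comparing volumes and using Proposition 4.1 gives the bound. □

**Lemma 4.2** *The trial point $w$ of $\mathrm{Try}(s,\nu)$ has the following properties.*

1. $\|w-x-s\|\le2\kappa\nu$.
2. *If $\nu\le1/16$ and $\|s\|^2\le\nu/(4H^2)$, then $w$ is accepted.*
3. *If $g_i(x)\ne0$, then $g_i(w)\ne0$ with probability one.*

*Proof* The first property follows from (3.1) and (4.1). For the second, put $d=w-x$ and $g=g(x)$. Admissibility gives $g^Td\le-\nu\|g\|^2$, and we have $\|d\|^2\le2\|s\|^2+8\nu^2\|g\|^2$. Thus
$$A(x,w)\le(1-\sigma)g^Td+\tfrac12\|d\|^2\le\|s\|^2-\tfrac\nu4\|g\|^2\le0.$$
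For the third, fix all random numbers except $\xi_i$. The derivative $g_i$ is strictly increasing in the $i$th coordinate, so at most one value of $\xi_i$ gives $g_i(w)=0$. □

An index has a nonzero derivative when it is chosen in Step 2 of Algorithm 3.4. We may therefore assume that $g_i(x)\neq0$ for $i\in S\cup\{j\}$ at every iterate.

**Lemma 4.3** *The procedure $\mathrm{Signs}(\rho,\pi)$ makes $O(n^2\ln(1/\delta))$ trials. Its vectors $s$ are admissible, all its trials are accepted, and its iterates stay within $O^*(\rho)$ of the starting point. At the end, $g_S(x)$ has the sign pattern $\pi$ and $\|g_S(x)\|\le\rho^{4/3}$.*

*Proof* Let $h(z)=f(y+z)-\tau\pi^Tz$ on $\mathbb R^S$. Its minimizer has norm at most $\kappa(\rho+\tau\sqrt n)\le2\kappa\rho$. Let $N=O(n\ln(1/\delta))$ be the bound of Lemma 4.1. We follow the first $N$ queries inductively. They use at most $2nN$ trials, so the deviations in Lemma 4.2(1) add up to $O^*(\nu)$.

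Before an index is treated in Step 3, every component of $x-y$ is within $O^*(\nu)$ of zero or of a component of a query. Hence $x-y=O^*(\rho)$ and $g_S(x)=O^*(\rho)$. Both steps $s$ used for this index therefore satisfy
$$\|s\|^2=O^*(\rho^2)\le\nu/(4H^2).$$

The step in 3(a) is admissible. By strong convexity it changes $g_i$ by at least $2|g_i(x)|+4\kappa\nu$, against the sign of $g_i(x)$, while the deviation changes $g_i$ by at most $2\kappa\nu$. So $g_i$ changes sign. Meanwhile $x_i$ moves away from $y_i+z_i$. Thus the step in 3(b) is admissible whether or not 3(a) was needed. By Lemma 4.2 all these trials are accepted.

After Step 3 we have $x=y+z+O^*(\nu)$. The error of the answer is $O^*(\rho^{7/4})\le\tau/(32\kappa)$, so Lemma 4.1 applies and Cut stops within $N$ queries. At that moment $\|g_S(x)-\tau\pi\|\le\tau/4$. This gives the signs, and also $\|g_S(x)\|\le2\sqrt n\,\tau\le\rho^{4/3}$. □

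Consequently, if Reduce starts with $\|g_S(x)\|=\rho\le2\delta$, it calls Signs at most ten times and moves the iterate by $O^*(\rho)$.

To analyze $\mathrm{Long}(j)$, let $z(t)$ minimize $f(y+te+z)$ over $z\in\mathbb R^S$, and put
$$v(t)=f(y+te+z(t)),\qquad a_0=-v'(0),\qquad V(t)=v(t)-v(0)+\sigma a_0t .$$
Since $\|z(0)\|\le\kappa\delta^8$, we have
$$v(0)=f(y)+O^*(\delta^8),\qquad a_0=a+O^*(\delta^8)\ge\delta/2. \tag{4.2}$$
The function $V$ satisfies (1.2), with $V(0)=0$ and $V'(0)=-(1-\sigma)a_0$. It has a unique positive zero $t^*$, and (1.2) gives
$$a_0\le t^*\le2\kappa a_0\le3\kappa a,\qquad V'(t^*)\ge\frac{t^*}{2\kappa}\ge\frac\delta{4\kappa}. \tag{4.3}$$
The intended end of the long step is $p^*=y+t^*e+z(t^*)$. Note that $g_S(p^*)=0$.

**Lemma 4.4** *The procedure $\mathrm{Long}(j)$ ends with an accepted probe after $O(n^3\ln^3(1/\delta))$ trials. Its final iterate is $p^*+O^*(\delta^3)$.*

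*Proof* We shall bound the number of probes by $O(n\ln^2(1/\delta))$, which is $O^*(1)$. It suffices to verify the estimates inductively up to that number. Until a probe is accepted, the iterate moves only inside Signs. By Lemma 4.3, the requirement of Signs holds at each call, and $x=y+O^*(\delta^8)$. In particular, $g_j(x)$ keeps its sign.

Consider a probe of $p=y+te+z$ with $0\le t\le3\kappa a$ and $z=O^*(1)$. After the call of Signs, $p-y$ is admissible at $x$. Thus, whenever the probe puts $s_i=0$, we have $|p_i-x_i|\le|x_i-y_i|$. Therefore $w=p+O^*(\delta^8)$. By (4.2),
$$g(x)^T(w-x)=-a_0t+O^*(\delta^8),$$
and hence
$$A(x,w)=V(t)+\big(f(p)-v(t)\big)+O^*(\delta^8). \tag{4.4}$$

Suppose that Step 2 begins with $t^*\le t\le3\kappa a$, as it does the first time. Then $\|z(t)\|\le\kappa(t+\delta^8)\le2\kappa t$, and the answers have errors $O^*(\delta^8)\le\delta^7/(8\kappa)$. By Lemma 4.1, Step 2 makes $O(n\ln(1/\delta))$ probes.

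If one of them is accepted, then the first two terms on the right of (4.4), being nonnegative, are both $O^*(\delta^8)$. By (4.3) and strong convexity, $t-t^*=O^*(\delta^7)$ and $z-z(t)=O^*(\delta^4)$. The final iterate is then as claimed.

Otherwise Cut returns $z=z(t)+O^*(\delta^7)$, so that
$$A(x,w)=V(t)+O^*(\delta^7),\qquad g(w)^Te+\sigma a=V'(t)+O^*(\delta^7).$$
Suppose that $A(x,w)>\delta^5$. In view of (4.3), both approximations have small relative errors. Step 3 thus produces
$$t^+=t-\lambda V(t)/V'(t)\quad\text{with}\quad 1/4\le\lambda\le1.$$
We use the argument known for Newton iterations in level-set methods [4]. Convexity gives $t^+\ge t^*$ and
$$V(t^+)\le V(t)\Big(1-\lambda\frac{V'(t^+)}{V'(t)}\Big).$$
So either $V'$ is at least halved, or $V$ is multiplied by at most $7/8$. Neither quantity increases, and both are initially $O^*(1)$. While the iteration continues, $V'\ge\delta/(4\kappa)$ and $V\ge\delta^5/2$. Hence Step 2 is executed $O(\ln(1/\delta))$ times.

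If Step 4 is reached, then $V(t)\le2\delta^5$, and so $0\le t-t^*=O^*(\delta^4)$. For $t'=t-\delta^3$ we have $\delta^3/2\le t^*-t'\le\delta^3$ and $z-z(t')=O^*(\delta^3)$. By (4.3) and (4.4), the last probe satisfies
$$A(x,w)\le-\frac{\delta^4}{8\kappa}+O^*(\delta^6)<0.$$
It is accepted, and $w=p^*+O^*(\delta^3)$. Each probe costs $O(n^2\ln(1/\delta))$ trials, which gives the stated total. □

**Theorem 4.1** *Let $f$ satisfy (1.2) with known $\mu$ and $L$, and let $0<\sigma\le1/2$ and $0<\varepsilon<1$. Repeated cycles of Algorithm 3.4 form an instance of Algorithm 2.1. From any $x^0$, with probability one, they produce an iterate with $\|g(x)\|\le\varepsilon\|g(x^0)\|$ within*
$$O\big(\sigma^{-1}n^4\Lambda^4(\Lambda+\ln(1/\varepsilon))\big),\qquad\Lambda=\ln(2n\kappa/\sigma),$$
*evaluations. The implied constant is absolute.*

*Proof* Consider Step 3 of Algorithm 3.4 for fixed $S$ and $j$. By Lemma 4.4, $\mathrm{Long}(j)$ ends with $g_S(x)=O^*(\delta^3)$. Reduce is therefore applicable. One pass through the loop takes $y$ to a point
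$$y^+=p^*+O^*(\delta^3)\quad\text{with}\quad\|g_S(y^+)\|\le\delta^8.$$

Define
$$E(x)=f(x)-\min\{f(x+d):d\in\mathbb R^{S\cup\{j\}}\}.$$
By Proposition 4.1, $\|\nabla E(x)\|\le2\|x-x^*\|$, so $E(y^+)=E(p^*)+O^*(\delta^3)$. Moreover,
$$E(y)-E(p^*)=f(y)-v(0)+\sigma a_0t^*\ge\sigma\delta^2/4. \tag{4.5}$$
Thus $E$ decreases in every pass, by at least half of the left side of (4.5). We distinguish two cases.

If $v'(t^*)\ge0$, the minimizer of $v$ lies in $[0,t^*]$. By convexity $a_0t^*\ge v(0)-\min v$. Then (4.5) gives $E(y^+)\le(1-\sigma/2)E(y)$.

If $v'(t^*)<0$, the inequality $V'(t^*)>0$ shows that $|g_j(p^*)|=|v'(t^*)|\le\sigma a_0$. Hence $|g_j(y^+)|\le\frac34|g_j(y)|$.

At the start of each pass, $\delta<|g_j(y)|\le\kappa$ and $\delta^2/2\le E(y)\le\kappa/2$. The first case therefore occurs $O(\sigma^{-1}\ln(1/\delta))$ times. The second occurs at most $O(\ln(1/\delta))$ times in succession. By Lemma 4.4, Step 3 costs $O(\sigma^{-1}n^3\ln^5(1/\delta))$ trials.

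When $j$ is added to $S$, we have $\|g_S(x)\|\le2\delta$, as Reduce requires. Since $2\delta<1/H$, the cycle ends before $S$ contains all the indices. A cycle thus costs $O(\sigma^{-1}n^4\Lambda^5)$ evaluations and divides the gradient norm by at least $H$. So $\lceil\ln(1/\varepsilon)/\Lambda\rceil$ cycles suffice. □

## 5 A lower bound for the backtracking line search

We return to Algorithm 1.1. Fix $0<\sigma\le1/4$, $1/2\le\beta<1$ and $n\ge2$, and put $T=2^{n-1}$. The rule for choosing $D$ may be randomized. It may use the values and all derivatives of $f$ at every point evaluated so far, including rejected trial points.

The hard function is a small random perturbation of a quadratic with widely separated eigenvalues. Movement along one valley will be possible only from the bottom of all steeper valleys, and after such a movement their bottom will have to be found again. The resulting doubling recursion resembles that of Klee and Minty [13].

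Choose a smooth function $\zeta$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For a small absolute constant $c_0>0$, put
$$\alpha=\frac{c_0}{n(5\sqrt n)^n},\quad \theta=\frac\alpha{2nT},\quad \lambda=\frac{\sigma(1-\beta)}{200T^2},\quad R_j=(\lambda\theta)^{j-1},\quad\omega=\frac{R_{n+1}^2}{14T}.$$
Let $G_j$ be the lattice $\frac{R_j}{4\sqrt n}\mathbb Z^n$. With independent coefficients $\xi_{j,c}$, uniform on $[-1,1]$, define
$$F(u)=\frac12\|u\|^2+\sum_{j=1}^nP_j(u),\qquad P_j(u)=\alpha R_j\sum_{c\in G_j}\xi_{j,c}\,(u_j-c_j)\,\zeta\Big(\frac{\|u-c\|}{R_j}\Big).$$
A point belongs to the supports of at most $(5\sqrt n)^n$ terms of $P_j$. We can therefore choose $c_0$ so that, for all values of the coefficients,
$$\|\nabla P_j\|\le\frac{R_j}{100n},\qquad\|\nabla^2P_j\|\le\frac1{20n},\qquad 0.95I\preceq\nabla^2F\preceq1.05I. \tag{5.1}$$

Let $B$ be the Vandermonde matrix with entries $B_{il}=l^{\,n-i}$. Put
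$$b=n^{n^2},\qquad\chi=10nb^4,\qquad K=2\chi/\omega,\qquad M=\operatorname{diag}(K,K^2,\dots,K^n)B.$$
The objective and the initial point are
$$f(x)=F(Mx),\qquad x^0=M^{-1}e_1 .$$
We have $\|B\|\le n^n\le b$. For each $m$, any $m$ columns of the last $m$ rows of $B$ form a nonsingular integer matrix, whose inverse consequently has norm at most $b$. Since $\ln K=O(n^2\ln n)$, all these functions satisfy (1.2) with common constants for which
$$\ln\kappa\le\ln(2K^{2n}b^4)=O(n^3\ln n). \tag{5.2}$$
Here the implied constant depends on $\sigma$ and $\beta$.

From now on points are written in the coordinates $u=Mx$. The minimizer of $F$ has norm at most $0.01$. By (5.1), the set $\{F\le F(u^0)\}$ has diameter less than $3$, and $\|\nabla F\|\le2$ on it. The symbols $u_{<j}$, $u_{\ge j}$, $\nabla_{\ge j}F$ and so on denote the indicated groups of components.

**Lemma 5.1** *Every step satisfies $F(u^k)-F(u^{k+1})\ge0.475\,\sigma\|u^{k+1}-u^k\|^2$. Every point evaluated before $u^k$ has value at least $F(u^k)$.*

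*Proof* Let $\phi(t)=F(u^k+t\Delta)$ be the function along the search line, and put $a=-\phi'(0)$. For the accepted $t$, (5.1) gives $ta\ge0.475t^2\|\Delta\|^2$, and the decrease is at least $\sigma ta$.

If $t$ is rejected, then $(1-\sigma)a<0.525t\|\Delta\|^2$, and so $a<0.7t\|\Delta\|^2$. The mean of $\phi'$ on $[\beta t,t]$ is at least
$$-a+0.475(1+\beta)t\|\Delta\|^2>0.$$
Thus $\phi(t)>\phi(\beta t)$, and the accepted point is the lowest trial point of its line search. □

Call an index $k$ **$j$-settled** if $\|\nabla_{\ge j}F(u^k)\|<\omega$. Every index is $(n+1)$-settled. The next lemma is the only place where we use that $D$ is diagonal.

**Lemma 5.2** *Let $2\le j\le n$. If $k$ is not $j$-settled, then every trial point $q$ generated from $u^k$ satisfies $\|(q-u^k)_{<j}\|\le\omega\|q-u^k\|$.*

*Proof* Let $d$ be the trial step in the original variables. Put $z=Bd$ and $p_i=K^i\partial_iF(u^k)$. Then $g(x^k)=B^Tp$ and $(q-u^k)_i=K^iz_i$. Also,
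$$\|p_{<j}\|\le2K^{j-1}\le\|p_{\ge j}\|/\chi.$$
Rescale $p$ and $g=g(x^k)$ by a positive factor so that $\|p_{\ge j}\|=1$.

Let $I$ consist of the $n-j+1$ indices with the smallest $|g_l|$. The bounds on $B$ and its submatrices give $\|g_I\|\ge1/b-b/\chi\ge1/(2b)$. Hence $|g_l|\ge1/(2bn)$ for $l\notin I$. All products $g_ld_l$ are nonpositive, so
$$\|d_{I^c}\|\le2bn\,|g^Td|=2bn\,|p^Tz|\le2bn\big(\|z_{\ge j}\|+\|z\|/\chi\big).$$
The last $n-j+1$ equations of $z=Bd$ give $\|d_I\|\le b(\|z_{\ge j}\|+b\|d_{I^c}\|)$. Consequently
$$\|z\|\le b\|d\|\le5nb^4\|z_{\ge j}\|+4nb^4\|z\|/\chi,$$
which implies $\|z\|\le\chi\|z_{\ge j}\|$. Finally,
$$\|(q-u^k)_{<j}\|\le K^{j-1}\|z\|\le(\chi/K)\|q-u^k\|\le\omega\|q-u^k\|.\qquad\square$$

Let $m_j(u)$ minimize $F$ on $\{v:v_{\le j}=u_{\le j}\}$, and put $\psi_j(u)=\partial_jF(m_j(u))$. Proposition 4.1 and (5.1) give
$$|\psi_j(u)-\psi_j(v)|\le1.05\|(u-v)_{\le j}\|,\qquad|\psi_j(u)-\partial_jF(u)|\le\|\nabla_{>j}F(u)\|. \tag{5.3}$$
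For the second inequality, note that its left side is at most $0.05\|u-m_j(u)\|$, because the two points have the same $j$th component.

**Lemma 5.3** *With probability at least $1/2$, the following holds for each $j\le n$ and each point $u$ among the first $T$ evaluated points. If no point evaluated before $u$ lies within $R_j$ of $m_j(u)$, then $|\psi_j(u)|\ge\theta R_j$.*

*Proof* Fix $j$, the position of $u$ in the sequence of evaluations, and the random choices of the rule. Define $m^\circ$ in the same way as $m_j(u)$, but for the function $F-P_j$. Let $c$ be the point of $G_j$ nearest to $m^\circ$, with ties broken in a fixed order.

We have $\|c-m^\circ\|\le R_j/8$. By (5.1), $\|m_j(u)-m^\circ\|\le R_j/16$, whatever the coefficients of $P_j$ are. So $m_j(u)$ lies in the open ball of radius $R_j/4$ about $c$. On that ball the term with coefficient $\xi_{j,c}$ equals $\alpha R_j\xi_{j,c}(v_j-c_j)$, which does not depend on $v_{>j}$. Hence, for fixed $u$, the point $m_j(u)$ does not depend on $\xi_{j,c}$, and $\psi_j(u)$ is affine in $\xi_{j,c}$ with slope $\alpha R_j$.

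For each lattice point $c$, let $\mathcal E_c$ be the event that $c$ is selected and that no earlier evaluated point lies within $R_j/2$ of $c$. On this event, changing $\xi_{j,c}$ changes none of the earlier answers, and therefore changes neither $u$ nor $m^\circ$. Thus $\mathcal E_c$, and the point $u$ on $\mathcal E_c$, are determined by the other coefficients. It follows that
$$\Pr\big(\mathcal E_c\text{ and }|\psi_j(u)|<\theta R_j\big)\le(\theta/\alpha)\Pr(\mathcal E_c).$$
The events $\mathcal E_c$ are disjoint, and one of them occurs whenever the hypothesis of the lemma holds. Summing over $c$, $j$ and the $T$ positions bounds the probability of failure by $nT\theta/\alpha=1/2$. □

Assume that the event of Lemma 5.3 occurs, and consider only iterates among the first $T$ evaluated points. Call $k$ **$j$-isolated** if no point evaluated before $u^k$ lies within $R_j$ of the set
$$\Omega_j(k)=\{v:v_{<j}=u^k_{<j},\ F(v)\le F(u^k)\}.$$
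A $j$-isolated index is also $(j+1)$-isolated, and a $j$-settled index is also $(j+1)$-settled.

**Lemma 5.4** *Let $2\le j\le n+1$. If $k$ is $j$-isolated and $l\ge k$ is $j$-settled, then $l-k\ge2^{n-j+1}-1$.*

*Proof* We use downward induction on $j$. The case $j=n+1$ is trivial. Let $j\le n$, and take $l$ to be the first $j$-settled index from $k$ on.

Since $m_j(u^k)\in\Omega_j(k)$, Lemma 5.3 gives $\psi:=|\psi_j(u^k)|\ge\theta R_j$. Put $r=R_{j+1}$. The parameters were chosen so that
$$r\le\lambda\psi,\qquad14T\omega\le r^2. \tag{5.4}$$
By Lemma 5.2, the first $j-1$ components of any two of $u^k,\dots,u^l$ differ by at most $3T\omega$ in norm. By (5.3), $|\psi_j(u^l)|\le2\omega$, and therefore $|u^l_j-u^k_j|\ge\psi/2$. Let $i\in[k,l)$ be the first index for which
$$|u^{i+1}_j-u^i_j|\ge\psi/(2T). \tag{5.5}$$
The right side exceeds $3\omega$, so Lemma 5.2 shows that $i$ is $(j+1)$-settled. (For $j=n$ this is automatic.) By the choice of $i$, we have $|u^i_j-u^k_j|\le\psi/2$. Hence (5.3) gives
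$$|\psi_j(u^i)|\le2\psi,\qquad\|\nabla_{\ge j}F(u^i)\|\le3\psi. \tag{5.6}$$

We claim that $i+1$ is $(j+1)$-isolated. Suppose instead that $v\in\Omega_{j+1}(i+1)$, that $q$ was evaluated before $u^{i+1}$, and that $\|q-v\|\le r$. Lemma 5.1 and (5.5) give
$$F(u^i)-F(v)\ge\frac{\sigma\psi^2}{9T^2}. \tag{5.7}$$
There are three possibilities for $q$.

*The point $q$ was evaluated before $u^k$.* Obtain $v'$ from $v$ by replacing its first $j-1$ components by those of $u^k$. Then $\|v'-v\|\le3T\omega$. By (5.4) and (5.7),
$$F(v')\le F(v)+9T\omega\le F(u^k).$$
Thus $v'\in\Omega_j(k)$, while $\|q-v'\|\le2r\le R_j$. This contradicts the isolation of $k$.

*The point $q$ is a rejected trial point generated from $u^i$.* Then $q-u^i=\beta^{-m}(u^{i+1}-u^i)$ for some $m\ge1$. Since $v_j=u_j^{i+1}$, (5.5) gives
$$|q_j-v_j|\ge(1-\beta)\psi/(2T)>r,$$
a contradiction.

*The point $q$ is $u^k$, or a trial point generated from one of $u^k,\dots,u^{i-1}$.* Then $F(q)\ge F(u^i)$ by Lemma 5.1. Since $q$ is within $r$ of $v$, it is within distance $4$ of every iterate. Lemma 5.2 therefore gives
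$$\|(q-v)_{<j}\|\le4\omega+3T\omega\le7T\omega.$$
For $d=\|v-u^i\|$, strong convexity and (5.6) yield
$$0\ge F(v)-F(u^i)\ge-3\psi d-6\omega+0.475d^2.$$
So $d\le7\psi$, and $\|\nabla_{\ge j}F(v)\|\le11\psi$. It follows that
$$F(q)-F(v)\le11\psi r+14T\omega+r^2\le13\lambda\psi^2<\frac{\sigma\psi^2}{9T^2},$$
contrary to (5.7). The claim is proved.

Now $k$ and $i+1$ are $(j+1)$-isolated, while $i$ and $l$ are $(j+1)$-settled. By the induction hypothesis,
$$l-k=(i-k)+1+(l-i-1)\ge2(2^{n-j}-1)+1=2^{n-j+1}-1.\qquad\square$$

**Theorem 5.1** *Fix $0<\sigma\le1/4$ and $1/2\le\beta<1$. For every $n\ge2$ there are a point $x^0$ and constants $\mu,L$, with $\ln(L/\mu)=O(n^3\ln n)$, having the following property. For every deterministic or randomized rule for choosing the matrices in Algorithm 1.1, there is a $C^\infty$ function satisfying (1.2) on which, with probability at least $1/2$, every iterate among the first $2^{n-1}$ evaluated points satisfies*
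$$f(x^k)-f^*>\tfrac12\big(f(x^0)-f^*\big).$$

*Proof* Take the random function constructed above, for which (5.2) holds. The index $0$ is $2$-isolated, because nothing was evaluated before it. On the event of Lemma 5.3, Lemma 5.4 shows that no index below $T-1$ is $2$-settled.

The iterates in question have indices at most $T-1$. By Lemma 5.2 they satisfy $u_1^k\ge1-3T\omega\ge0.99$. Using (5.1), we obtain
$$f(x^k)-f^*\ge0.475\cdot0.98^2>0.45,\qquad f(x^0)-f^*\le0.525\cdot1.01^2<0.54.$$
The conclusion thus holds with probability at least $1/2$ over the function and the rule together. By Fubini's theorem, it holds for some fixed function with probability at least $1/2$ over the rule. □

The functions in this theorem are easy for the Newton method. By (5.1), its unit step passes the Armijo test and reduces the objective gap more than fiftyfold. By Theorem 4.1 and (5.2), diagonal search with the same $\sigma$ halves the gap in a number of evaluations polynomial in $n$.

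## 6 Conclusion

On strongly convex functions with a Lipschitz gradient and known constants $\mu$ and $L$, positive diagonal scalings suffice for a randomized monotone gradient method whose number of evaluations is polynomial in $n$, $\log\kappa$ and $\log(1/\varepsilon)$. This holds in every coordinate system, including those in which no fixed diagonal scaling improves the condition number.

Under the usual backtracking with $\sigma\le1/4$ and $\beta\ge1/2$, no choice of diagonal matrices has this property. Within these parameters, a better formula for the diagonal approximation of the Hessian cannot provide it. The line search itself has to change.

The method of Section 3 is a complexity construction. Its exponents are large, it uses very small scales, and we have not tested it numerically. We do not know the optimal polynomial, whether randomization can be removed from Theorem 4.1, or whether Theorem 5.1 extends to exact and Wolfe line searches.
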